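\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ran}{ran}
\newcommand{\Fop}{{\mathcal F}_{op}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Robertson-type Uncertainty Principle with Several Quantum Fisher Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly positive $n\times n$ density matrix $\rho$ and self-adjoint matrices $A_1,\dots,A_N$. For a normalized symmetric operator monotone function $f$, let $J_f=\{\frac14\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\}$ be the quantum Fisher information matrix. Gibilisco, Imparato and Isola proved that
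$$
\det\{\Cov_\rho(A_h,A_j)\}\geq\det(2f(0)J_f).
$$
The right side is largest for the symmetric logarithmic derivative, where it equals $\det F$ with $F=J_{SLD}$.

We show that any second Fisher information strictly improves this bound. If $f\neq f_{SLD}$ and the commutators $[\rho,A_h]$ are linearly independent, then
$$
\det\{\Cov_\rho(A_h,A_j)\}\geq\det F\cdot\prod_{j=1}^N\Psi_f(x_j),
$$
where the $x_j$ are the eigenvalues of $F^{-1}J_f$ and $\Psi_f$ is the inverse of an explicit function. This is the largest bound in terms of $F$ and $J_f$ that holds for all $n$. Each factor $\Psi_f(x_j)$ is at least $(\lambda_{\max}+\lambda_{\min})^2/(\lambda_{\max}-\lambda_{\min})^2$, the optimal constant for one observable in a state with extreme eigenvalues $\lambda_{\max},\lambda_{\min}$.

For certain families of $k$ Fisher informations, among them the Wigner--Yanase--Dyson informations with parameters $l/2k$, $1\leq l\leq k$, we find the optimal $n$-independent bound in the matrix order. For $k=1$ it gives the inequality of Gibilisco, Imparato and Isola. For $k\geq n(n-1)$ it is the best bound that can be derived from $\rho$ and the commutators $[\rho,A_h]$.
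\smallskip

\noindent 2020 {\sl Mathematics Subject Classification.} Primary 62B10, 94A17; Secondary 47A63, 44A60.

\noindent {\sl Key words and phrases.} Generalized variance, uncertainty principle, quantum Fisher information, skew information, matrix moment problem.
\end{abstract}

\section{Introduction}

The Gram determinant of $N$ vectors in a Euclidean space is the squared volume of the parallelepiped that they span. For random variables, with the covariance as scalar product, it is called the generalized variance. Classically it is only required to be nonnegative. In quantum probability it is bounded from below by commutators.

Fix $N\geq1$. By a {\sl system} we mean a strictly positive density matrix $\rho$, of any size $n$, together with self-adjoint $n\times n$ matrices $A_1,\dots,A_N$. Put $\Cov_\rho(A,A'):={\rm Re}\Tr(\rho AA')-\Tr(\rho A)\Tr(\rho A')$ and
$$
C:=\{\Cov_\rho(A_h,A_j)\},\qquad \Omega:=\Bigl\{-\frac i2\Tr(\rho[A_h,A_j])\Bigr\}.
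$$
The standard uncertainty principle of Robertson \cite{Rob} is the inequality $\det C\geq\det\Omega$, whose right side vanishes for odd $N$.

Every normalized symmetric operator monotone function $f$ defines a quantum Fisher information $\langle\cdot,\cdot\rangle_{\rho,f}$ (see \cite{Petz}), and hence the real symmetric matrices
$$
J_f:=\Bigl\{\frac14\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Bigr\},\qquad I_f:=2f(0)J_f.
$$
The second is the matrix of Hansen's metric adjusted skew information \cite{Han}. For $f_{SLD}(x)=(1+x)/2$ the two coincide, and we denote them by $F$. Gibilisco, Imparato and Isola \cite{GII} proved, for every $N$, that
\begin{equation}\label{gii}
\det C\geq\det I_f.
\end{equation}
Since $I_f\leq F$ (see \cite{GII2}), the strongest of these inequalities is $\det C\geq\det F$.

Several authors have refined (\ref{gii}). Andai \cite{And} added a remainder, which involves $C$ itself through $\det(C-I_f)$. Gibilisco, Hiai and Petz \cite{GHP} and Lovas and Andai \cite{LA} treated more general covariances. Yu and Oh \cite{YO} obtained relations among $C$, $I_f$ and $\Omega$. More recently Yamashita, Mayumi and Kimura \cite{YMK} and Kimura \cite{Kim} determined, for $N=1$ and a fixed state, the largest constant $c_f(\rho)$ such that $C\geq c_f(\rho)I_f$. They also showed that the part of the observable commuting with $\rho$ may first be removed. Their result can be applied to linear combinations of the $A_h$. The best determinant inequality that follows from it (see Remark \ref{fixed}) is
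\begin{equation}\label{ymk}
\det C\geq\kappa^N\det F,\qquad \kappa:=\Bigl(\frac{\lambda_{\max}+\lambda_{\min}}{\lambda_{\max}-\lambda_{\min}}\Bigr)^2,
\end{equation}
where $\lambda_{\max}>\lambda_{\min}$ are the extreme eigenvalues of $\rho$.

In (\ref{gii}) and (\ref{ymk}) the Fisher informations are used one at a time, and then only $F$ matters. Our aim is to use them together. Let $f\neq f_{SLD}$, possibly with $f(0)=0$, and let the commutators $[\rho,A_h]$ be linearly independent. We prove that
\begin{equation}\label{new}
\det C\geq\Gamma_f\det F,\qquad \Gamma_f:=\prod_{j=1}^N\Psi_f(x_j)\geq\kappa^N>1,
\end{equation}
where $x_1,\dots,x_N$ are the eigenvalues of $F^{-1}J_f$ and $\Psi_f$ is defined in Section \ref{psi}. For the Wigner--Yanase information, for instance, this reads
$$
\det C\geq\frac{(\det I_{WY})^2}{\det(2I_{WY}-F)}.
$$
Inequality (\ref{new}) implies (\ref{gii}) and (\ref{ymk}), although it involves only $F$ and $J_f$. Its right side can exceed theirs by an arbitrarily large factor. It is attained, with $n=2N$, for every pair $(F,J_f)$ that occurs.

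We then pass to $k$ Fisher informations. For a class of families that we call polynomial, we construct from $J_{f_1},\dots,J_{f_k}$ a matrix $B$, and we prove that it is the greatest lower bound of the covariance matrices of all systems with these data. The case $k=1$ gives (\ref{gii}). When $k\geq n(n-1)$, no bound depending only on $\rho$ and the commutators $[\rho,A_h]$ is better. Arbitrary families are not treated.

The tools have classical sources. Comparing three quadratic forms by Jensen's inequality for a spectral measure is the idea behind the Falk--Bruch inequality \cite{FB}. Its combination with the minimax principle is Bourin's argument for monotone convex functions (see \cite{Bou}). Gram matrices of transformed observables appear in \cite{YO}. The matrix $B$ comes from the truncated Stieltjes moment problem and from block Gauss quadrature \cite{Ando,GM}. Krylov subspaces have also been used for the different problem of estimating $F$ itself (see \cite{WZ}).

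Section \ref{prel} fixes the notation and Section \ref{psi} introduces $\Psi_f$. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. In Section \ref{standard} we show that $\Gamma_f$ also improves Robertson's inequality. Three appendices contain the auxiliary constructions.

\section{Means, quantum Fisher information and covariance}\label{prel}

We write $\Fop$ for the set of operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. Such a function is {\sl regular} if $f(0):=\lim_{x\to0}f(x)$ is positive. Its mean $m_f(x,y):=xf(y/x)$ is symmetric and homogeneous of degree one.

\begin{example}
The class $\Fop$ contains
$$
f_{SLD}(x)=\frac{1+x}2,\qquad f_{RLD}(x)=\frac{2x}{1+x},
$$
$$
f_{WYD(\beta)}(x)=\frac{\beta(1-\beta)(x-1)^2}{(x^\beta-1)(x^{1-\beta}-1)},\qquad 0<\beta\leq\frac12.
$$
We put $f_{WY}:=f_{WYD(1/2)}$. Being convex, $\Fop$ also contains
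$$
g_a:=af_{SLD}+(1-a)f_{RLD},\qquad 0\leq a\leq1.
$$
\end{example}

\begin{theorem}[see \cite{Han}]\label{rep}
For every $f\in\Fop$ there is a probability measure $\pi_f$ on $[0,1]$ such that
$$
\frac1{f(x)}=\int_{[0,1]}\frac{d\pi_f(a)}{g_a(x)},\qquad x>0.
$$
\end{theorem}

In \cite{Han} the integrand is written as $\frac{1+\tau}2\bigl(\frac1{x+\tau}+\frac1{\tau x+1}\bigr)$ with $\tau\in[0,1]$. This equals $1/g_a(x)$ for $a=4\tau/(1+\tau)^2$.

Given a system, we take matrix entries in an orthonormal eigenbasis of $\rho$, with eigenvalues $\lambda_1,\dots,\lambda_n$. On the real space $M_{n,sa}$ of self-adjoint matrices, the quantum Fisher information associated with $f$ is
$$
\langle X,X'\rangle_{\rho,f}=\sum_{r,s}\frac{{\rm Re}(X_{rs}\overline{X'_{rs}})}{m_f(\lambda_r,\lambda_s)}.
$$
We regard $M_{n,sa}$ as a Euclidean space with a different scalar product,
$$
(X,X')_\rho:={\rm Re}\Tr(\rho XX')=\sum_{r,s}\frac{\lambda_r+\lambda_s}2\,{\rm Re}(X_{rs}\overline{X'_{rs}}).
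$$
Then $C$ is the Gram matrix of the centered observables $(A_h)_0:=A_h-\Tr(\rho A_h)\one$. All Euclidean spaces below are finite dimensional, and ${}^T$ denotes the adjoint. Spans and linear independence are over $\R$.

\begin{definition}
Let $U$ be the symmetric operator on $M_{n,sa}$ given by
$$
(UX)_{rs}:=u_{rs}X_{rs},\qquad u_{rs}:=\Bigl(\frac{\lambda_r-\lambda_s}{\lambda_r+\lambda_s}\Bigr)^2.
$$
Its kernel consists of the matrices commuting with $\rho$. Let $\cH$ be the orthogonal complement of this kernel, and let $A^\perp$ be the projection of $A$ on $\cH$. Define
$$
Z:\R^N\to\cH,\quad Z\xi:=\sum_h\xi_hA_h^\perp,\qquad C_\perp:=Z^TZ.
$$
For $f\in\Fop$ put
$$
\omega_f(u):=\frac u{m_f(1+\sqrt u,1-\sqrt u)},\qquad 0\leq u<1.
$$
\end{definition}

From now on $U$ is restricted to $\cH$, where $0<U<\one$. If $\cH\neq\{0\}$, the largest eigenvalue of $U$ is $1/\kappa$.

\begin{proposition}\label{basic}
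For every system the following hold.

(i) $C\geq C_\perp$, with equality if and only if all the $(A_h)_0$ belong to $\cH$.

(ii) $J_f=Z^T\omega_f(U)Z$ for every $f\in\Fop$. In particular $F=Z^TUZ$.

(iii) $F>0$ if and only if $[\rho,A_1],\dots,[\rho,A_N]$ are linearly independent.
\end{proposition}
\begin{proof}
The matrix $C-C_\perp$ is the Gram matrix of the vectors $(A_h)_0-A_h^\perp$, which gives (i). The entries of $[\rho,A]$ are $(\lambda_r-\lambda_s)A_{rs}$, and by homogeneity
$$
\frac{(\lambda_r-\lambda_s)^2}{4m_f(\lambda_r,\lambda_s)}=\frac{\lambda_r+\lambda_s}2\,\omega_f(u_{rs}).
$$
This gives (ii). Statement (iii) holds because $4F$ is a Gram matrix of the $i[\rho,A_h]$.
\end{proof}

\begin{remark}\label{ceiling}
The matrix $A_h^\perp$ is determined by $\rho$ and $[\rho,A_h]$. Replacing each $A_h$ by $A_h^\perp$ preserves these commutators and turns $C$ into $C_\perp$. Hence $C_\perp$ is the largest lower bound for $C$ that depends only on $\rho$ and the $[\rho,A_h]$, and the same is true of the determinants. For $N=1$, the difference $C-C_\perp$ is the classical uncertainty of \cite{YMK}.
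\end{remark}

\section{The function $\Psi_f$ and its properties}\label{psi}

For $f\in\Fop$ and $w>1$ set
$$
R_f(w):=w\,\omega_f(1/w)=\frac1{m_f(1+w^{-1/2},1-w^{-1/2})}.
$$
A direct computation gives $R_{g_a}(w)=w/(w-1+a)$. By Theorem \ref{rep},
\begin{equation}\label{R}
R_f(w)=1+\int_{[0,1]}\frac{1-a}{w-1+a}\,d\pi_f(a).
\end{equation}
Thus $R_f$ is nonincreasing and tends to $1$ at infinity. By its definition, it tends to $1/(2f(0))\in[1,\infty]$ as $w\to1$.

\begin{proposition}\label{convex}
Let $f\neq f_{SLD}$. Then $R_f$ is a bijection of $(1,\infty)$ onto $(1,1/(2f(0)))$. Its inverse
$$
\Psi_f:=R_f^{-1}
$$
is strictly decreasing and strictly convex.
\end{proposition}
\begin{proof}
The measure $\pi_f$ is not concentrated at $a=1$, so (\ref{R}) gives $R_f'<0$ and $R_f''>0$. At the point $R_f(w)$ we therefore have $\Psi_f'=1/R_f'(w)<0$ and $\Psi_f''=-R_f''(w)/R_f'(w)^3>0$.
\end{proof}

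\begin{example}
Solving $R_f(w)=x$, one finds
$$
\Psi_{RLD}(x)=\frac x{x-1},\qquad\Psi_{g_a}(x)=\frac{(1-a)x}{x-1}\quad(a<1),\qquad\Psi_{WY}(x)=\frac{x^2}{4(x-1)}.
$$
\end{example}

Suppose that $F>0$. By Proposition \ref{basic}, the map $V:=U^{1/2}ZF^{-1/2}$ is an isometry of $\R^N$ into $\cH$, and
\begin{equation}\label{XG}
\begin{aligned}
X_f&:=F^{-1/2}J_fF^{-1/2}=V^TR_f(U^{-1})V,\\
G&:=F^{-1/2}C_\perp F^{-1/2}=V^TU^{-1}V.
\end{aligned}
\end{equation}
Let $x_1\leq\dots\leq x_N$ be the eigenvalues of $X_f$, which are also those of $F^{-1}J_f$. Since $U^{-1}\geq\kappa\one$, for $f\neq f_{SLD}$ we have
\begin{equation}\label{range}
1<x_j\leq R_f(\kappa).
\end{equation}
In particular the $x_j$ lie in the domain of $\Psi_f$.

\begin{definition}
For $F>0$ and $f\neq f_{SLD}$ we put $\Gamma_f:=\prod_{j=1}^N\Psi_f(x_j)$.
\end{definition}

\begin{remark}\label{fixed}
Let $g\in\Fop$ be regular and let $\cH\neq\{0\}$. Test the inequality $C\geq c_g(\rho)I_g$ on an eigenvector of $U$ with eigenvalue $1/\kappa$. This gives $2g(0)c_g(\rho)\leq\kappa/R_g(\kappa)$. On the other hand $J_g\leq R_g(\kappa)F$ for any observables. Hence $c_g(\rho)I_g\leq\kappa F$, and (\ref{ymk}) is the strongest of the inequalities $\det C\geq c_g(\rho)^N\det I_g$.
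\end{remark}

\section{Volume theorems for several quantum Fisher informations}\label{results}

We begin with two Fisher informations.

\begin{theorem}\label{main}
Let $f\in\Fop$, $f\neq f_{SLD}$, and consider a system whose commutators $[\rho,A_h]$ are linearly independent. Then the $j$-th largest eigenvalue of $F^{-1}C_\perp$ is at least $\Psi_f(x_j)$, and $\Psi_f(x_j)\geq\kappa$. Consequently
\begin{equation}\label{chain}
\det C\geq\det C_\perp\geq\Gamma_f\det F\geq\kappa^N\det F>\det F.
\end{equation}
\end{theorem}

\begin{theorem}\label{equality}
Under the hypotheses of Theorem \ref{main}, one has $\det C=\Gamma_f\det F$ if and only if $(A_1)_0,\dots,(A_N)_0$ span a $U$-invariant subspace of $\cH$. Moreover, there is always a system of size $n=2N$, with the same matrices $F$ and $J_f$, for which this equality holds.
\end{theorem}

\begin{theorem}\label{monot}
Let the commutators $[\rho,A_h]$ be linearly independent and let $f,g\in\Fop\setminus\{f_{SLD}\}$. Then
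$$
R_f'/R_g'\ \text{ nondecreasing on }(1,\infty)\quad\Longrightarrow\quad\Gamma_f\geq\Gamma_g.
$$
In particular $\Gamma_f\geq\Gamma_{RLD}$, and $\Gamma_{g_a}$ is nondecreasing in $a\in[0,1)$.
\end{theorem}

\begin{remark}
If the commutators are linearly dependent, then $\det C_\perp=0$. By Remark \ref{ceiling}, no positive bound in terms of $\rho$ and the $[\rho,A_h]$ exists in that case.
\end{remark}

\begin{example}
Let $0<t<1/2$. In Lemma \ref{real} take $E=\R^{N+1}$ and $U'={\rm diag}(t^2,\dots,t^2,\frac14)$, and let $Z'$ be the inclusion of the first $N$ coordinates. The system constructed there has $C=\one$, $F=t^2\one$, $J_f=\omega_f(t^2)\one$, $\Omega=0$ and $\kappa=4$. The right side of (\ref{ymk}) is $(2t)^{2N}$, which tends to $0$ with $t$. In contrast, $\Gamma_f\det F=1=\det C$ for every $f\neq f_{SLD}$.
\end{example}

We now turn to $k$ Fisher informations.

\begin{definition}\label{poly}
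A family $f_1,\dots,f_k\in\Fop$ is {\sl polynomial} if there are a decreasing homeomorphism $y:(0,1)\to(0,\infty)$, a monic real polynomial $Q$ of degree $k$ that is positive on $(0,\infty)$, and a basis $P_1,\dots,P_k$ of the real polynomials of degree less than $k$, such that
$$
\omega_{f_l}(u)=\frac{P_l(y(u))}{Q(y(u))},\qquad 0<u<1,\quad l=1,\dots,k.
$$
\end{definition}

The next proposition is proved in Appendix C.

\begin{proposition}\label{families}
The following families are polynomial:

(a) any single function $f\in\Fop$;

(b) $g_{a_1},\dots,g_{a_k}$, for any distinct $a_1,\dots,a_k\in[0,1]$;

(c) $f_{WYD(l/2k)}$, $l=1,\dots,k$, for any $k\geq1$;

(d) the pair $f_{SLD},f_{WY}$.
\end{proposition}

\begin{definition}\label{defB}
Given a polynomial family, define the numbers $c_{pl}$ by the identities
$$
y^p=\sum_lc_{pl}P_l(y)\quad(0\leq p<k),\qquad y^k-Q(y)=\sum_lc_{kl}P_l(y),
$$
and put $M_p:=\sum_lc_{pl}J_{f_l}$ for $0\leq p\leq k$. Write $k=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. Form the block matrix and the block column
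$$
H:=\{M_{p+q+\varepsilon}\}_{p,q=0}^{m-1},\qquad b:=\{M_{p+m+\varepsilon}\}_{p=0}^{m-1}.
$$
We set
$$
B:=b^TH^+b-M_k,
$$
where $H^+$ is the Moore--Penrose inverse. The first term is absent if $m=0$.
\end{definition}

Thus $B$ is an explicit function of $J_{f_1},\dots,J_{f_k}$. The next two theorems need no independence assumption.

\begin{theorem}\label{hier}
Let $f_1,\dots,f_k$ be a polynomial family. For every system,
$$
C\geq C_\perp\geq B\geq0,\qquad\text{and hence}\qquad\det C\geq\det B.
$$
Let $\cS$ be the set of covariance matrices of all systems, of any size, that have the same $J_{f_1},\dots,J_{f_k}$ as the given one. Then, among real symmetric matrices $C'$,
\begin{equation}\label{S}
\{C':C'>B\}\subset\cS\subset\{C':C'\geq B\}.
\end{equation}
For even $k$ the second inclusion is an equality. For every $k$, the infimum of the determinant on $\cS$ is $\det B$.
\end{theorem}

\begin{theorem}\label{exact}
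Consider a system and a polynomial family of $k=2m+\varepsilon$ functions, and put $Y:=y(U)$.

(i) $B=C_\perp$ if and only if every $Y^mA_h^\perp$ belongs to the span of the $Y^pA_j^\perp$ with $0\leq p<m$, $1\leq j\leq N$. This holds whenever $k\geq2d$, where $d\leq n(n-1)/2$ is the number of distinct ratios $\lambda_r/\lambda_s>1$.

(ii) If the family is enlarged to another polynomial family, $B$ does not decrease. If the family contains $f_{SLD}$ and some $f\neq f_{SLD}$, and $F>0$, then $\det B\geq\Gamma_f\det F$.

(iii) Let $\gamma>0$ be such that $(\lambda_r-\lambda_s)^2\geq4\gamma\lambda_r\lambda_s$ whenever $\lambda_r\neq\lambda_s$. For the family $g_{a_1},\dots,g_{a_k}$ one has, independently of $n$ and $N$,
$$
B\geq\Bigl(1-\prod_{l=1}^k\frac1{1+a_l\gamma}\Bigr)C_\perp.
$$
\end{theorem}

For $k=1$ one finds $B=I_f$, so Theorem \ref{hier} contains (\ref{gii}). Two cases with $k=2$, computed in Appendix C, give the following matrix inequalities.

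\begin{corollary}\label{two}
If the commutators $[\rho,A_h]$ are linearly independent, then
$$
F^{-1}\geq C^{-1}+J_{RLD}^{-1},\qquad C\geq I_{WY}(2I_{WY}-F)^{-1}I_{WY}.
$$
\end{corollary}

\section{Proof of the main results}\label{proofs}

In the first three proofs we use the notation (\ref{XG}), and $\xi_1,\dots,\xi_N$ is an orthonormal basis of $\R^N$ with $X_f\xi_j=x_j\xi_j$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\xi\in\R^N$ be a unit vector. Then $V\xi$ is a unit vector, so the spectral measure of $R_f(U^{-1})$ at $V\xi$ is a probability measure. Its mean is $\langle\xi,X_f\xi\rangle$. Since $U^{-1}=\Psi_f(R_f(U^{-1}))$, Jensen's inequality and Proposition \ref{convex} give
\begin{equation}\label{jensen}
\langle\xi,G\xi\rangle\geq\Psi_f(\langle\xi,X_f\xi\rangle).
\end{equation}
If $\xi$ lies in the span of $\xi_1,\dots,\xi_j$, then $\langle\xi,X_f\xi\rangle\leq x_j$. As $\Psi_f$ decreases, it follows that $\langle\xi,G\xi\rangle\geq\Psi_f(x_j)$ on the unit sphere of a $j$-dimensional subspace. By the minimax principle, the $j$-th largest eigenvalue of $G$ is at least $\Psi_f(x_j)$.

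The matrix $G$ is similar to $F^{-1}C_\perp$, and $\Psi_f(x_j)\geq\kappa$ by (\ref{range}). Taking the product over $j$ and using $C\geq C_\perp$, we obtain (\ref{chain}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{equality}]
Since $C\geq C_\perp>0$, we have $\det C=\det C_\perp$ exactly when $C=C_\perp$, that is, when all the $(A_h)_0$ belong to $\cH$. For the first assertion it therefore suffices to show that $\det G=\Gamma_f$ if and only if $\ran Z$ is $U$-invariant. Because $\ran V=U^{1/2}\ran Z$, the latter condition is equivalent to the invariance of $\ran V$.

If $\ran V$ is invariant, then (\ref{XG}) gives $G=\Psi_f(X_f)$, so that $\det G=\Gamma_f$.

Conversely, let $\det G=\Gamma_f$. By Theorem \ref{main}, the eigenvalues of $G$ are exactly the numbers $\Psi_f(x_j)$. Hence
$$
\sum_j\langle\xi_j,G\xi_j\rangle=\Tr G=\sum_j\Psi_f(x_j),
$$
and (\ref{jensen}) is an equality for each $\xi_j$. By strict convexity, $V\xi_j$ is an eigenvector of $R_f(U^{-1})$. Since $R_f$ is injective, it is an eigenvector of $U$. These vectors span $\ran V$, which is therefore invariant.

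For the last assertion, apply Lemma \ref{real} with
$$
E=\R^N,\qquad U'=\Psi_f(X_f)^{-1},\qquad Z'=(U')^{-1/2}F^{1/2}.
$$
Note that $0<U'<\one$. The resulting system has size $2N$, and its matrices are
$$
F'=F,\qquad J_f'=F^{1/2}R_f(\Psi_f(X_f))F^{1/2}=J_f,\qquad C'=F^{1/2}\Psi_f(X_f)F^{1/2}.
$$
Thus $\det C'=\Gamma_f\det F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monot}]
The function $\varphi:=R_g\circ\Psi_f$ is increasing, and $\varphi'(R_f(w))=R_g'(w)/R_f'(w)$. This quotient is nonincreasing in $w$ and $R_f$ is decreasing, so $\varphi$ is convex.

We have $X_g=V^T\varphi(R_f(U^{-1}))V$. For a unit vector $\xi$ in the span of $\xi_j,\dots,\xi_N$, Jensen's inequality gives
$$
\langle\xi,X_g\xi\rangle\geq\varphi(\langle\xi,X_f\xi\rangle)\geq\varphi(x_j).
$$
Hence the $j$-th smallest eigenvalue $x_j'$ of $X_g$ satisfies $x_j'\geq\varphi(x_j)$. Applying the decreasing function $\Psi_g$, we get $\Psi_g(x_j')\leq\Psi_f(x_j)$, and so $\Gamma_g\leq\Gamma_f$.

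By (\ref{R}),
$$
\frac{R_f'(w)}{R_{RLD}'(w)}=\int_{[0,1]}(1-a)\Bigl(\frac{w-1}{w-1+a}\Bigr)^2d\pi_f(a),
$$
and for $0\leq a\leq a'<1$,
$$
\frac{R_{g_{a'}}'(w)}{R_{g_a}'(w)}=\frac{1-a'}{1-a}\Bigl(\frac{w-1+a}{w-1+a'}\Bigr)^2.
$$
Both functions are nondecreasing, which proves the two special cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hier}]
Put $Y:=y(U)>0$ and $W:=Q(Y)^{-1/2}Z$. By Proposition \ref{basic},
$$
J_{f_l}=W^TP_l(Y)W,\qquad C_\perp=W^TQ(Y)W.
$$
Definition \ref{defB} then gives
$$
M_p=W^TY^pW\quad(0\leq p<k),\qquad C_\perp+M_k=W^TY^kW.
$$
Let $K:\R^{mN}\to\cH$ be the block row with blocks $Y^{p+\varepsilon/2}W$, $0\leq p<m$. All the indices occurring in $H$ and $b$ are less than $k$. Therefore $H=K^TK$ and $b=K^TY^{k/2}W$. The operator $\Pi:=K(K^TK)^+K^T$ is the orthogonal projection on $\ran K$ (for $m=0$ we take $\Pi=0$). Hence
\begin{equation}\label{gap}
C_\perp-B=(Y^{k/2}W)^T(\one-\Pi)Y^{k/2}W=:\Delta\geq0.
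\end{equation}
This proves $C\geq C_\perp\geq B$. As $B$ depends only on the $J_{f_l}$, it also proves the second inclusion in (\ref{S}).

Now let $C'>B$, or let $k$ be even and $C'\geq B$. Apply Lemma \ref{quad} to $Y$ and $W$. It provides $Y'>0$, $W'$ and $\Delta'$, where $\Delta'$ is as close to $\Delta$ as we wish and equals $\Delta$ for even $k$. We may therefore assume that
$$
D:=C'-C_\perp+\Delta'=(C'-B)+(\Delta'-\Delta)\geq0.
$$
Since $\deg P_l<k$ and $Q$ is monic of degree $k$, the same lemma gives
$$
W'^TP_l(Y')W'=J_{f_l},\qquad W'^TQ(Y')W'=C_\perp-\Delta'.
$$
On the direct sum of the space of $Y'$ and $\R^N$, define
$$
U':=y^{-1}(Y')\oplus0,\qquad Z'\xi:=\bigl(Q(Y')^{1/2}W'\xi,\ D^{1/2}\xi\bigr),
$$
where $y^{-1}$ is the inverse function of $y$. Then $0\leq U'<\one$ and $Z'^TZ'=C'$. Moreover $Z'^T\omega_{f_l}(U')Z'=J_{f_l}$, because $\omega_{f_l}(0)=0$. Lemma \ref{real} shows that $C'\in\cS$.

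In particular, $B+\delta\one$ belongs to $\cS$ for every $\delta>0$. Letting $\delta\to0$, we conclude that $B\geq0$ and that $\det B$ is the infimum of the determinant on $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
(i) By (\ref{gap}), $B=C_\perp$ if and only if $\ran(Y^{k/2}W)\subset\ran K$. The operator $Y^{\varepsilon/2}Q(Y)^{-1/2}$ is invertible and commutes with $Y$. Cancelling it gives the stated condition. The operators $U$ and $Y$ have exactly $d$ distinct eigenvalues. So for $m\geq d$ the power $Y^m$ is a linear combination of lower powers, and the condition is satisfied.

(ii) Let $B'$ and $\cS'$ correspond to the larger family. For $\delta>0$ we have $B'+\delta\one\in\cS'\subset\cS$, so $B'+\delta\one\geq B$. For the second assertion, apply Theorem \ref{main} to a system with the same data and with covariance matrix $B+\delta\one$. In both cases let $\delta\to0$.

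(iii) For this family $y(u)=1/u-1$ and $Q(y)=\prod_l(y+a_l)$ (see Appendix C). The eigenvalues of $Y$ are the numbers $4\lambda_r\lambda_s/(\lambda_r-\lambda_s)^2$, which are at most $1/\gamma$. By (\ref{gap}),
$$
C_\perp-B\leq W^TY^kW=Z^T\Bigl(\prod_l(\one+a_lY^{-1})^{-1}\Bigr)Z\leq\Bigl(\prod_l\frac1{1+a_l\gamma}\Bigr)C_\perp,
$$
as required.
\end{proof}

\section{Relation with the standard uncertainty principle}\label{standard}

It is shown in \cite{GII} that, for even $N$, the bound (\ref{gii}) can be weaker than Robertson's. The factor $\Gamma_f$ improves both.

\begin{theorem}\label{rob}
Let $N$ be even. Under the hypotheses of Theorem \ref{main},
$$
\det C\geq\det C_\perp\geq\Gamma_f^{1/2}\det\Omega\geq\kappa^{N/2}\det\Omega.
$$
\end{theorem}
\begin{proof}
Define an operator $L$ on $\cH$ by
$$
(LX)_{rs}:=i\,\frac{\lambda_r-\lambda_s}{\lambda_r+\lambda_s}\,X_{rs}.
$$
Then $L^TL=U$. Since $\Tr(\rho[X,X'])=\sum_{r,s}(\lambda_r-\lambda_s)X_{rs}\overline{X'_{rs}}$ for self-adjoint $X,X'$, we also have $\Omega=Z^TLZ$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
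$$
(\det\Omega)^2\leq\det(Z^TZ)\det(Z^TL^TLZ)=\det C_\perp\det F.
$$
(With $C$ in place of $C_\perp$, this estimate is in \cite{YO}.) By Theorem \ref{main}, $\det F\leq\Gamma_f^{-1}\det C_\perp$ and $\Gamma_f\geq\kappa^N$. Since $\det\Omega\geq0$, the result follows.
\end{proof}

For $N=2$, the inequality $\det C\geq\kappa\det\Omega$ is the tight Schr\"odinger-type relation of Kimura, Mayumi and Yamashita \cite{KMY}. The next example is of the kind used in \cite{GII} to show that $\det I_f$ can be smaller than $\det\Omega$.

\begin{example}
Let $n=N=2m$ and $t_1,\dots,t_m\in(0,1)$, and take
$$
\rho=\frac1{2m}\bigoplus_{r=1}^m{\rm diag}(1+t_r,1-t_r).
$$
Let $A_{2r-1}$ and $A_{2r}$ be $\sqrt m$ times the two off-diagonal Pauli matrices on the $r$-th block, and zero elsewhere. These observables are centered and orthonormal, and they are eigenvectors of $U$ with eigenvalue $t_r^2$. Hence, for every $f\neq f_{SLD}$,
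$$
\det C=1,\qquad\det\Omega=\prod_rt_r^2,\qquad\det F=\prod_rt_r^4,\qquad\Gamma_f=\prod_rt_r^{-4}.
$$
Thus $\det F<\det\Omega<\det C$, whereas $\Gamma_f\det F=\Gamma_f^{1/2}\det\Omega=\det C$.
\end{example}

\section{Appendix A: systems with prescribed data}

\begin{lemma}\label{real}
Let $E$ be a Euclidean space of dimension $p\geq1$, let $U'$ be a symmetric operator on $E$ with $0\leq U'<\one$, and let $Z':\R^N\to E$ be linear. There is a system of size $2p$ such that
$$
C=Z'^TZ',\qquad J_f=Z'^T\omega_f(U')Z'\quad\text{for all }f\in\Fop.
$$
\end{lemma}
\begin{proof}
Choose an orthonormal basis of $E$ in which $U'={\rm diag}(t_1^2,\dots,t_p^2)$, with $0\leq t_r<1$. Let $\{z_{rh}\}$ be the matrix of $Z'$ in this basis. Set
$$
\rho:=\frac1{2p}\bigoplus_{r=1}^p\begin{pmatrix}1+t_r&0\\0&1-t_r\end{pmatrix},\qquad
A_h:=\sqrt p\,\bigoplus_{r=1}^p\begin{pmatrix}0&z_{rh}\\z_{rh}&0\end{pmatrix}.
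$$
Then $\rho$ is a strictly positive density matrix and $\Tr(\rho A_h)=0$. By the formulas of Section \ref{prel}, the $r$-th block contributes $z_{rh}z_{rj}$ to $C_{hj}$ and $\omega_f(t_r^2)z_{rh}z_{rj}$ to $(J_f)_{hj}$.
\end{proof}

\section{Appendix B: matrix moments}

The next lemma is a form of the block Gauss rule ($k$ even) and of the block Gauss--Radau rule ($k$ odd); see \cite{Ando,GM}. We include a proof because we need strictly positive nodes and make no nondegeneracy assumption.

\begin{lemma}\label{quad}
Let $Y>0$ act on a Euclidean space $E$, let $W:\R^N\to E$ be linear, and let $k=2m+\varepsilon$ with $m\geq0$ and $\varepsilon\in\{0,1\}$. Let $\Pi$ be the orthogonal projection on the sum of the ranges of $Y^{p+\varepsilon/2}W$, $0\leq p<m$, and put
$$
\Delta:=(Y^{k/2}W)^T(\one-\Pi)Y^{k/2}W.
$$
For every $\delta>0$ there are a Euclidean space $E'$, an operator $Y'>0$ on $E'$, a linear map $W':\R^N\to E'$ and a matrix $\Delta'$ with $\|\Delta'-\Delta\|<\delta$, such that
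$$
W'^TY'^pW'=W^TY^pW\quad(0\leq p<k),\qquad W'^TY'^kW'=W^TY^kW-\Delta'.
$$
For even $k$ one can take $\Delta'=\Delta$.
\end{lemma}
\begin{proof}
We may assume $E\neq\{0\}$. Let $\cK$ be the sum of the ranges of $Y^pW$, $0\leq p<m$.

Suppose first that $k=2m$. Take $E':=\cK$, $Y':=\Pi Y|_{\cK}$ and $W':=\Pi W$. Since $\Pi Y^pW=Y^pW$ for $p<m$, induction gives $Y'^pW'=\Pi Y^pW$ for $p\leq m$. Hence, for $p,q\leq m$,
$$
W'^TY'^{p+q}W'=(Y^pW)^T\,\Pi\,Y^qW.
$$
The right side equals $W^TY^{p+q}W$ if $q<m$. It equals $W^TY^{2m}W-\Delta$ if $p=q=m$.

Now let $k=2m+1$. Let $\eta\geq0$ be smaller than all the eigenvalues of $Y$, and put $Y_\eta:=Y-\eta\one$. Apply the construction just given, with $2m$ in place of $k$, to the operator $Y_\eta$ and the map $Y_\eta^{1/2}W$. The relevant subspace is $Y_\eta^{1/2}\cK$. Its projection $\Pi_\eta$ depends continuously on $\eta$, because $Y_\eta^{1/2}$ is invertible and continuous in $\eta$. Moreover $\Pi_0=\Pi$.

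We obtain the compression $\widehat Y>0$ of $Y_\eta$ to this subspace and the map $\widehat W:=\Pi_\eta Y_\eta^{1/2}W$. They satisfy
$$
\widehat W^T\widehat Y^{p-1}\widehat W=W^TY_\eta^pW\quad(1\leq p<k),\qquad
\widehat W^T\widehat Y^{k-1}\widehat W=W^TY_\eta^kW-\Delta_\eta,
$$
where $\Delta_\eta:=(Y_\eta^{k/2}W)^T(\one-\Pi_\eta)Y_\eta^{k/2}W$ tends to $\Delta$ as $\eta\to0$. Fix $\eta>0$ with $\|\Delta_\eta-\Delta\|<\delta$.

For $v\in E$ one has
$$
\langle v,Y_\eta^{-1}v\rangle=\max_{z\in E}\bigl(2\langle v,z\rangle-\langle z,Y_\eta z\rangle\bigr).
$$
Restricting $z$ to $\ran\Pi_\eta$ shows that this is at least $\langle\Pi_\eta v,\widehat Y^{-1}\Pi_\eta v\rangle$. Taking $v=Y_\eta^{1/2}W\xi$, we find
$$
D_0:=W^TW-\widehat W^T\widehat Y^{-1}\widehat W\geq0.
$$
On $E':=\ran\Pi_\eta\oplus\R^N$ define
$$
Y':=(\widehat Y+\eta\one)\oplus\eta\one,\qquad W'\xi:=\bigl(\widehat Y^{-1/2}\widehat W\xi,\ D_0^{1/2}\xi\bigr).
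$$
Then $Y'>0$. The matrix $W'^T(Y'-\eta\one)^pW'$ equals $W^TY_\eta^pW$ for $0\leq p<k$, and it equals $W^TY_\eta^kW-\Delta_\eta$ for $p=k$. The binomial formula gives the assertion with $\Delta'=\Delta_\eta$.
\end{proof}

\section{Appendix C: polynomial families}

\begin{proof}[Proof of Proposition \ref{families}]
(a) With $w=1/u$ we have $1/\omega_f(u)=w/R_f(w)$. As $w$ runs over $(1,\infty)$, this function increases strictly from $2f(0)$ to $\infty$. So we can take
$$
y(u)=\frac1{\omega_f(u)}-2f(0),\qquad Q(y)=y+2f(0),\qquad P_1=1.
$$
In this case $B=-M_1=2f(0)J_f=I_f$.

(b) With $y=1/u-1$ we have $\omega_{g_a}(u)=1/(y+a)$. Take $Q(y)=\prod_l(y+a_l)$ and $P_l(y)=Q(y)/(y+a_l)$. Up to nonzero factors, the $P_l$ are the Lagrange basis for the nodes $-a_l$. Evaluation at these nodes gives
\begin{equation}\label{lagr}
M_p=\sum_l\frac{(-a_l)^p}{Q'(-a_l)}\,J_{g_{a_l}},\qquad0\leq p\leq k.
\end{equation}

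(c) Write $u=\tanh^2\theta$ with $\theta>0$, so that $1\pm\sqrt u=e^{\pm\theta}/\cosh\theta$. Then
$$
\omega_{WYD(\beta)}(u)=\frac{\cosh\theta-\cosh((1-2\beta)\theta)}{2\beta(1-\beta)\cosh\theta}.
$$
Put $y:=1/(\cosh(\theta/k)-1)$, which is a decreasing homeomorphism of $(0,1)$ onto $(0,\infty)$ as a function of $u$. The Chebyshev polynomials $T_j$ satisfy $T_j(1+1/y)=\cosh(j\theta/k)$. For $\beta_l=l/2k$ we may therefore take
$$
Q(y)=y^kT_k(1+1/y),\qquad P_l(y)=\frac{y^k\,(T_k-T_{k-l})(1+1/y)}{2\beta_l(1-\beta_l)}.
$$
These are polynomials in $y$, and $Q>0$ on $(0,\infty)$. Since $T_j(1)=1$, the polynomial $Q$ is monic of degree $k$ and $\deg P_l<k$. The $P_l$ are linearly independent because $T_0,\dots,T_k$ are.

(d) Let $c:=\sqrt{1-u}$ and $y:=c/(1-c)$. Then
$$
\omega_{SLD}(u)=1-c^2=\frac{2y+1}{(y+1)^2},\qquad\omega_{WY}(u)=2(1-c)=\frac{2y+2}{(y+1)^2}.
$$
So we can take $Q(y)=(y+1)^2$, $P_1(y)=2y+1$ and $P_2(y)=2y+2$.
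\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
By (\ref{range}), $J_f-F>0$ for every $f\neq f_{SLD}$.

For the pair $g_1=f_{SLD}$, $g_0=f_{RLD}$, formula (\ref{lagr}) gives $M_0=J_{RLD}-F$, $M_1=F$ and $M_2=-F$. Hence
$$
B=F(J_{RLD}-F)^{-1}F+F=(F^{-1}-J_{RLD}^{-1})^{-1}.
$$
Inverting $C\geq B>0$ gives the first inequality.

For the family (d) we have $J_{WY}=2I_{WY}$, and we find $M_0=2I_{WY}-F$, $M_1=I_{WY}-M_0$ and $M_2=-F$. Hence
$$
B=(I_{WY}-M_0)M_0^{-1}(I_{WY}-M_0)+F=I_{WY}M_0^{-1}I_{WY},
$$
and $C\geq B$ is the second inequality.
\end{proof}

\end{document}
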